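\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Diff}{\mathrm{Diff}_0}
\newcommand{\Vc}{V^{\mathrm{cl}}_{T,\delta}}
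\newcommand{\Vo}{V^{\mathrm{ol}}_{T,\delta}}

\title{The Value of Feedback in Transformer Training\\ with Imprecise Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the optimal control formulation of Transformer training due to Akman, Sald\i{} and Y\"uksel, closed-loop and open-loop policies are equivalent, because weights are realized exactly. We ask what remains of this equivalence when the weights of every layer are realized with an error of size at most $\delta$. For a fixed architecture with normalized tokens, we show that it fails for every small $\delta>0$. Open-loop policies have finite capacity: under random errors, they fit a large set of random labels no better than chance, at any depth. Closed-loop policies remain universal, even under adversarial errors. For every data distribution they attain the Bayes risk up to $C\delta^2$ at all large depths, and neither $C$ nor the admissible range of $\delta$ depends on the data. In particular, they fit any $K$ samples with $\Delta$-separated inputs to loss $C\delta^2$ at depth $O(K\log^2(K/(\delta\Delta)))$. The order $\delta^2$ is optimal, and the depth is optimal up to the logarithmic factor. The proof uses feedback to run a stack machine on very small copies of the data inside the state space of the Transformer.
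\end{abstract}

\section{Introduction}
A Transformer \cite{vaswani} passes a sequence of vectors through layers that combine self-attention, a feed-forward map and a normalization. If the layer index is read as time and the weights as actions, training becomes an ensemble control problem: one sequence of actions must steer all inputs to their labels. Akman, Sald\i{} and Y\"uksel \cite{asy} lift this problem to a Markov decision process on probability measures and solve it by dynamic programming. The solution is a \emph{closed-loop} policy, which selects the weights of a layer from the current activations of the training set. They then use the determinism of the flow to unroll it, at no loss, into an \emph{open-loop} policy, that is, a list of weights fixed in advance.

Weights are not always realized as they were chosen. Writing them into an analog memory, for instance, leaves an unpredictable error. In this paper, we suppose that the trainer asks for $U_t$ and obtains $U_t+\xi_t$, where $\|\xi_t\|\le\delta$, and that the error then stays frozen. The outcome is still an ordinary Transformer, whose weights do not depend on the input presented to it. The two classes of policies now differ, since a closed-loop trainer sees the effect of the layers already written before choosing the next one. We ask how much this information is worth.

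At a fixed depth it is worth little, as both optimal costs tend to the noiseless one when $\delta\to0$. However, the usual Lipschitz estimate behind this fact is exponential in the depth, and a fixed architecture needs more depth as the data grow. Correction also looks difficult. An error displaces arbitrarily many samples, a correcting layer has a bounded number of weights, and that layer brings a new error as large as the old one. One may therefore expect the tolerable $\delta$ to shrink with the data.

We show that this is so without feedback, and that it is not so with feedback. Let $\Vo$ and $\Vc$ be the optimal open-loop and closed-loop costs at depth $T$, normalized so that guessing costs $2$. For every small $\delta>0$, and for $K$ distinct inputs with random labels, with probability tending to one as $K\to\infty$,
\[
\inf_{T\ge1}\Vo\ge 2-o(1),\qquad\text{whereas}\qquad c\delta^2\le \Vc\le C\delta^2\quad\text{for all large }T.
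\]
The closed-loop upper bound holds for every data distribution, once the Bayes risk is added to it.

The mechanism is that a weight error is shared by all samples. On a very small cluster of activations it acts almost affinely, so its effect is described by finitely many numbers, which feedback can regulate. Such clusters can therefore be stored for a long time. The work lies in cutting an arbitrary distribution into clusters while an adversary distorts it, and in reassembling them without accumulating error.

\subsection{Related Work}
We know of no earlier universality theorem for a network of fixed width in which all weights are subject to unpredictable errors of a size independent of the target.
\medskip

\noindent\textbf{Optimal control formulations of training.} We use the dynamics, the centralized information structure and the doubly lifted state of \cite{asy}. That paper and its sequel \cite{asy2} study robustness to the data distribution and to quantization onto known grids. Our worst-case recursion is of the classical minimax type \cite{br}.
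\medskip

\noindent\textbf{Ensemble controllability and universality.} Interpolation and approximation theorems are known for residual networks \cite{clt,rz} and for Transformers \cite{yun,grr}. Cai \cite{cai} shows that a finite set of flow maps suffices. Marcotte and Bruna \cite{mb} interpolate generic data sets of any size with two frozen random attention blocks and real gains. In all these results the controls are applied exactly. Lemma~\ref{lem:flows} below belongs to this line of work and uses its Lie-algebraic method; see also \cite{ac}.
\medskip

\noindent\textbf{Error compensation.} Adapting later layers to the errors of earlier ones is established practice in analog hardware \cite{wan} and in post-training quantization \cite{ai}. Guo \cite{guo} gives mean-square guarantees for the latter. Soltanalian \cite{sol} bounds the effect of rounding residual increments under error feedback. That bound is uniform in the number of steps, but exponential in the time horizon of the underlying flow, whereas our constant does not depend on the computation performed. The closed-loop networks of \cite{clz} are of a different kind, as their controls depend on the input at inference time.
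\medskip

\noindent\textbf{Computation under noise.} Von Neumann \cite{vn} obtains reliability by adding width, which is not available here. Maass and Orponen \cite{mo} show that noise with a regular density leaves an analog system with finitely many distinguishable states. Our open-loop bound adapts their equicontinuity idea to noise in the weights.
\medskip

\noindent\textbf{Tools.} We borrow several ideas. Feedback zooming comes from quantized control \cite{bl}, and stacks stored at nested scales come from analog computation \cite{moore,ss}. Robust coverings by overlapping contractions underlie blenders \cite{bd} and $\beta$-encoders \cite{ddgv}. Choosing successive maps so as to keep a derivative nearly conformal appears in \cite{fnr}. Our reweighting argument is in the spirit of \cite{lw}.

\subsection{Contributions}
\begin{itemize}
\item[(i)] \textbf{Universality at a fixed noise level.} For all $\delta$ below a threshold that depends only on the architecture, closed-loop training attains the Bayes risk of every distribution up to $O(\delta^2)$, against adversarial errors (Theorem~\ref{thm:closed}(i)).
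\item[(ii)] \textbf{Optimal loss at nearly optimal depth.} For $K$ samples with $\Delta$-separated inputs, depth $O(K\log^2(K/(\delta\Delta)))$ suffices (Theorem~\ref{thm:closed}(ii)). Loss of order $\delta^2$ and depth of order $K$ are both unavoidable (Proposition~\ref{prop:sharp}).
\item[(iii)] \textbf{Instability of the equivalence of policies.} Open-loop training has finite capacity at every positive noise level, uniformly in the depth (Theorem~\ref{thm:open}). Thus the largest gap between the two classes, over all data sets and depths, is $0$ at $\delta=0$ and at least $2-O(\delta^2)$ for small $\delta>0$.
\end{itemize}

\subsection{Conventions and Notation}
Smooth means $C^\infty$. Weights carry the product Frobenius norm, and $|\cdot|$ is the Euclidean norm. The positive constants $c$, $C$, $\delta_0$, and those implicit in $O(\cdot)$, depend only on the architecture. They never depend on $\delta$, $T$ or the data. We always take $\delta\le\delta_0$, and we decrease $\delta_0$ finitely many times.

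\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\Sp$, $\MM$, $n$ & unit sphere of $\RR^d$, the product $\Sp^N$, and its dimension $N(d-1)$\\
$B_\rho$ & open ball of radius $\rho$ about the origin of $\RR^n$\\
$\Diff$ & diffeomorphisms of $\MM$ smoothly isotopic to the identity\\
$\exp(tZ)$ & time-$t$ flow of the vector field $Z$\\
\bottomrule
\end{tabular}
\end{center}

\section{The Training Problem with Imprecise Weights}\label{sec:model}
In this section, we recall the dynamics of \cite{asy} and define the two optimal costs.

\subsection{Transformer dynamics}
Let $N,d\ge2$ and $\beta>0$, and let $p_1,\dots,p_N\in\RR^N$ be the one-hot positional encodings. For $s=(s^1,\dots,s^N)\in\MM$, write $x^i=(p_i,s^i)$. The layer with weights $U=(\mathsf W,\mathsf A,\mathsf b,\sQ,\sK,\sV)$ is
\begin{equation}\label{eq:layer}
F_U(s)^i=\mathbf P\Big(s^i+\mathsf W\sigma(\mathsf Ax^i+\mathsf b)+\sum_{j=1}^N a_{ij}\sV x^j\Big),\qquad
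a_{ij}=\frac{\e^{\beta\langle \sQ x^i,\sK x^j\rangle}}{\sum_{l}\e^{\beta\langle \sQ x^i,\sK x^l\rangle}}.
\end{equation}
The feed-forward width and the head dimension are arbitrary positive integers.

\begin{assume}\label{as}
The action space $\UU$ is compact, and the following hold.
\begin{itemize}
\item[(i)] $\mathbf P(z)=z/|z|$ for $|z|\ge1/4$, and the argument of $\mathbf P$ in \eqref{eq:layer} has norm at least $1/2$ for all $U\in\UU$ and $s\in\MM$.
\item[(ii)] $\sigma$ is Lipschitz, and it is smooth near some vector $\mathsf b_\circ$.
\item[(iii)] $\UU$ contains $\UU_\circ:=\{(0,0,\mathsf b_\circ,\sQ,\sK,\sV):\|\sQ\|,\|\sK\|\le3\sqrt{N/\beta},\ \|\sV\|\le1/4\}$.
\end{itemize}
\end{assume}

Assumption~\ref{as} is in force throughout. Condition (i) describes RMS normalization away from its singularity. It holds, for example, for $\UU=\UU_\circ$ and for small compact neighbourhoods of $\UU_\circ$. Condition (ii) covers ReLU and all smooth Lipschitz activations. For small $\delta_0$, the map $F_{U+\xi}$ sends $\MM$ into itself whenever $U\in\UU$ and $\|\xi\|\le\delta_0$. All six components of $U$ are perturbed.

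\subsection{Information structures and optimality criteria}
A \emph{data law} is a probability measure $\pi$ on pairs $(s,y)\in\MM\times\MM$. A data set is identified with its empirical law. The loss and the Bayes risk are
\[
\cL(\pi):=\frac1N\int|s-y|^2\,\de\pi,\qquad R(\pi):=\inf_f\frac1N\int|f(s)-y|^2\,\de\pi,
\]
where $f:\MM\to\MM$ ranges over Borel maps. The loss agrees with the position-sensitive Wasserstein cost of \cite{asy} when its parameter is as large as is required there. The lifted state evolves by
\[
\pi_0=\pi,\qquad \pi_{t+1}=\Psi(\pi_t,U_t+\xi_t),\qquad \Psi(\pi,U):=(F_U\times\mathrm{id})_\#\pi .
\]

\begin{definition}
Let $T\ge1$. The \emph{open-loop value} is
\[
\Vo(\pi):=\min_{(U_0,\dots,U_{T-1})\in\UU^T}\EE\,\cL(\pi_T),
\]
where the $\xi_t$ are independent and uniform on the ball of radius $\delta$. The \emph{closed-loop value} is $\Vc:=\fC_0$, where
\begin{equation}\label{eq:dp}
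\fC_T:=\cL,\qquad \fC_t(\pi):=\min_{U\in\UU}\ \max_{\|\xi\|\le\delta}\fC_{t+1}(\Psi(\pi,U+\xi)).
\end{equation}
\end{definition}

By backward induction each $\fC_t$ is weak$^*$-continuous, so the extrema are attained. At $\delta=0$ the two values coincide, which is the equivalence observed in \cite{asy}. For $\delta>0$ the comparison favours the open-loop trainer, who faces only random errors.

The minimizers in \eqref{eq:dp} form a Markov policy that guarantees $\cL(\pi_T)\le\Vc(\pi)$ for all errors. It observes only the labelled activations $\pi_t$. On the other hand, an adversary who plays the maximizers forces $\cL(\pi_T)\ge\Vc(\pi)$ against every trainer, even one who is told $\xi_0,\dots,\xi_{t-1}$ at time $t$. To bound $\Vc$ from above, we may therefore assume that past errors are known.

\section{Open-Loop Policies Have Finite Capacity}\label{sec:open}
Without feedback, the error in the first layer blurs the input, and no later layer can undo this.

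\begin{theorem}\label{thm:open}
Fix $\delta\in(0,\delta_0]$.
\begin{itemize}
\item[(i)] The mean outputs $\bar F(s):=\EE\,[F_{U_{T-1}+\xi_{T-1}}\circ\dots\circ F_{U_0+\xi_0}(s)]$ have a common modulus of continuity $\omega_\delta$, valid for all $T\ge1$ and all weights in $\UU^T$.
\item[(ii)] There are numbers $\varepsilon_K\to0$, depending on $\delta$, with the following property. For any $K$ inputs with independent labels uniform on $\MM$, with probability at least $1-\varepsilon_K$ we have $\inf_{T\ge1}\Vo\ge2-\varepsilon_K$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:open}.\end{proof}

\section{A Feedback Machine Inside the Transformer}\label{sec:machine}
In this section, we (i) realize prescribed maps by a bounded number of noisy layers, (ii) use them to store parts of the data, and (iii) construct operations that cut and merge the stored parts. Every assertion holds for all admissible errors.

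\subsection{Blocks and their executions}
A \emph{block} is a finite sequence of actions in $\UU_\circ$. Its \emph{nominal map} is the composition of its layers. An \emph{execution} is the composition obtained after each action has been moved by at most $\delta$. Note that $F_U(s)$ is jointly smooth for $U$ near $\UU_\circ$, and that the action $U_\circ:=(0,0,\mathsf b_\circ,0,0,0)$ gives the identity.

\begin{lemma}\label{lem:flows}
For every smooth vector field $Z$ on $\MM$ and every $k$, the map $(t,s)\mapsto\exp(tZ)(s)$ is a limit in $C^k([-1,1]\times\MM)$ of nominal maps of blocks that depend smoothly on $t$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:flows}.\end{proof}

We also need one layer that is not injective.

\begin{lemma}\label{lem:fold}
There is an action in $\UU_\circ$ whose layer $F_*$ has the following properties.
\begin{itemize}
\item[(i)] Over some nonempty open set, $F_*$ has two smooth orientation-preserving inverse branches with disjoint images.
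\item[(ii)] $F_*(E_*)=\MM$ for a compact set $E_*$ in the interior of a smoothly embedded closed $n$-ball.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:fold}.\end{proof}

A \emph{model map} is an element of $\Diff$, or a map $G_2\circ F_*\circ G_1$ with $G_1,G_2\in\Diff$. Fix a smoothly embedded closed $n$-ball $Y\subset\MM$. Fix also six orientation-preserving embeddings of $\overline B_{20}$ into $\MM$ with disjoint images, the first two inside $\operatorname{int}Y$ and the others disjoint from $Y$. We call them \emph{registers}, and we write their points in these coordinates.

\begin{lemma}\label{lem:servo}
Let $G$ be a model map. Let $a_1,\dots,a_k$, $k\ge0$, be distinct \emph{base points} at which $G$ is a local diffeomorphism, with all $a_r$ and $G(a_r)$ interior to registers. There is $\varepsilon_0>0$ such that, for every $\eta>0$, there are $\ell$, $A$ and a smooth map $\bar G:\MM\to\MM$ with the following properties.
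\begin{itemize}
\item[(i)] $\|\bar G-G\|_{C^2}\le\eta$, and $\bar G$ has the same value and derivative as $G$ at each $a_r$.
\item[(ii)] Given points $z_r$ and matrices $H_r$ with $|z_r-a_r|,\|H_r-I\|\le\varepsilon\le\varepsilon_0$, there is a block of length $\ell$ all of whose executions $g$ satisfy
\[
\|g-\bar G\|_{C^2}\le A(\varepsilon+\delta),\qquad |g(z_r)-G(a_r)|\le A\delta,\qquad \|Dg(z_r)H_r-DG(a_r)\|\le A\delta .
\]
\end{itemize}
If $k=0$ and $G=F_*\circ G_1$, we may take $\bar G=F_*\circ\bar G_1$ with $\|\bar G_1-G_1\|_{C^2}\le\eta$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:servo}.\end{proof}

The last two bounds in (ii) do not contain $\varepsilon$. Thus errors in finitely many positions and derivatives do not accumulate. We will use finitely many model maps and one value of $\eta$, all determined by the architecture. After padding with $U_\circ$, their blocks share one length $\ell$ and one constant $A$.

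\subsection{Storing data at a small scale}
Fix the horizon $T$ and put $J:=\lceil\log_2(T/\delta)\rceil$.

\begin{definition}
A \emph{gauge} of a register is a pair $(z,H)\in\RR^n\times\RR^{n\times n}$ with $|z|,\|H-I\|\le2A\delta$. The point $z+2^{-j}Hx$ of the register has \emph{pattern} $x$ at \emph{level} $j$. An \emph{atom} is a Borel set $E\subset\MM$ of inputs, possibly empty. A register with a gauge \emph{holds} $E$ if the current activation of each $s\in E$ lies in it and has a pattern $x(s)\in B_1$ at level $J$. An \emph{object} is an atom or an ordered pair of objects.
\end{definition}

A pair will be held as a pattern consisting of two tiny copies of its members. Inputs that belong to no stored atom are ignored, and a register is \emph{free} if it holds no object. Ignored inputs cause no harm wherever they go, because different inputs do not interact.

Call a $C^2$ map $\psi$ on a ball about the origin \emph{$\varepsilon$-flat} if $\psi(0)=0$, $D\psi(0)=I$ and $\|D^2\psi\|\le\varepsilon$. In the next three propositions, at most $T$ layers are used in total, and each operation except \textup{Load} uses a multiple of $\ell$ layers.

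\begin{proposition}\label{prop:store}
The trainer can idle for $\ell$ layers, and can perform each of the following in $O(J)$ layers.
\begin{itemize}
\item \textup{Permute:} permute the contents of the registers.
\item \textup{Pack:} replace the objects in registers $1$ and $2$ by their pair, held in register $1$.
\item \textup{Unpack:} restore a pair in register $1$ to registers $1$ and $2$, provided register $2$ is free.
\end{itemize}
Any sequence of these operations, and of the operations below applied to other atoms, changes the pattern of an atom by a single $O(\delta)$-flat map.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:store}.\end{proof}

We refer to this change as \emph{drift}. Nested pairs are stacks. Keeping three stacks in registers $3,4,5$ and using register $6$ as a spare, we can push or pop an atom in $O(J)$ layers.

\subsection{Cutting and merging}
To cut an atom in two, we must magnify it, and inputs near the cut may then be badly distorted. The next result charges them a penalty $\fp$. The penalty has a small exponential moment under a measure of our choice, and inputs without penalty are moved apart.

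\begin{proposition}\label{prop:cut}
There are constants $\alpha,\theta,c>0$ and a box $\cQ_1\subset B_{1/2}$ such that, for every integer $t\ge1$, each of the following takes $O(J+t)$ layers.
\begin{itemize}
\item \textup{Load:} at time zero, given a probability measure $\mu$ on $\MM$, create an atom $E$ with pattern in $\cQ_1$ such that $\mu(E)\ge1-\e^{-ct}$ and $|x(s)-x(s')|\ge\e^{-t/c}|s-s'|$. The number of layers can be given any residue modulo $\ell$.
\item \textup{Cut:} let register $1$ hold an atom $E$ with pattern $x$ in $\cQ_1$, let register $2$ be free, and let $\nu$ be a finite measure on $E$. Create disjoint atoms $E_1,E_2\subset E$ with patterns $x'$ in $\cQ_1$, and a Borel function $\fp\ge0$ on $E_1\cup E_2$, such that
\begin{gather}
\nu\big(E\setminus(E_1\cup E_2)\big)\le\e^{-ct}\nu(E),\qquad \int_{E_1\cup E_2}\e^{\theta\fp}\,\de\nu\le\e^{\theta\alpha/2}\nu(E),\label{eq:mass}\\
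|x'(s)-x'(s')|\ge\e^{4\alpha-\fp(s)-\fp(s')}\,|x(s)-x(s')|\qquad(s,s'\in E_r,\ r=1,2).\label{eq:expand}
\end{gather}
\end{itemize}
These conclusions remain valid after drift.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:cut}.\end{proof}

Merging uses $F_*$ to lay two patterns on top of each other. Each merge adds an error $O(\delta)$ and contracts all earlier errors.

\begin{proposition}\label{prop:merge}
There are a box $\cQ\subset B_{1/2}$ and a constant $\varrho_1<1$ for which the following holds. There are $\varrho_1$-Lipschitz maps $\bar\varphi_\pm:B_1\to B_1$ and an $O(1)$-Lipschitz map $\Omega:B_1\to\MM$, determined by $J$ before any error is revealed, such that
\begin{equation}\label{eq:cover}
\cQ\subset\bar\varphi_+(\cQ)\cup\bar\varphi_-(\cQ),\qquad \Omega(\cQ)=\MM,
\end{equation}
and each of the following takes $O(J)$ layers.
\begin{itemize}
\item \textup{Merge:} replace disjoint atoms $E_+,E_-$ in registers $1,2$ by the atom $E_+\cup E_-$. Its pattern, also after drift, lies in $B_1$ and equals $\bar\varphi_\pm(x(s))+O(\delta)$ on $E_\pm$.
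\item \textup{Output:} as the last operation, move the activation of each input $s$ of the atom in register $1$ to $\Omega(x(s))+O(\delta)$. This takes exactly $(J+1)\ell$ layers.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{pf:merge}.\end{proof}

\section{Closed-Loop Training Down to the Noise Floor}\label{sec:closed}
The operations above combine into a training procedure. We load the input distribution and cut it repeatedly, giving more weight to inputs that have been penalized, until every atom has small diameter. We then assign each atom a label, expand the label in digits by means of \eqref{eq:cover}, and merge the atoms according to their digits. This gives our main result.

\begin{theorem}\label{thm:closed}
Let Assumption~\ref{as} hold. There are $\delta_0,C>0$, depending only on the architecture, such that the following hold for every $\delta\in(0,\delta_0]$.
\begin{itemize}
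\item[(i)] For every data law $\pi$ there is $T_0=T_0(\pi,\delta)$ such that
\[
\Vc(\pi)\le R(\pi)+C\delta^2\qquad\text{for all }T\ge T_0 .
\]
\item[(ii)] Let $\pi$ be a data set of $K$ samples with arbitrary labels, whose inputs are pairwise at distance at least $\Delta\in(0,1]$. Then
\[
\Vc(\pi)\le C\delta^2\qquad\text{for all }T\ge CK\log^2\frac{K}{\delta\Delta}.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:closed}.\end{proof}

The separation $\Delta$ may be arbitrarily small compared with $\delta$. No regularity of the input distribution or of the Bayes predictor is assumed. We finish with the corresponding lower bounds, in which $d_U$ denotes the number of scalar weights in a layer.

\begin{proposition}\label{prop:sharp}
Let $\delta\in(0,\delta_0]$, and let $C$ be the constant of Theorem~\ref{thm:closed}.
\begin{itemize}
\item[(i)] $\Vc(\pi)\ge\max\{R(\pi),c\delta^2\}$ for every $\pi$ and every $T\ge1$.
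\item[(ii)] Take any $K$ inputs with independent labels uniform on $\MM$, and let $T\le nK/(4d_U)$. Then $\Vc\le C\delta^2$ has probability at most $\delta^{nK/4}$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{pf:sharp}.\end{proof}

\section{Conclusion}
With exact weights, the closed-loop policy given by dynamic programming is only a means of computing a list of weights. We showed that with imprecise weights it cannot be replaced by any such list. A list fixed in advance has finite capacity at any depth. A trainer who observes the activations reaches root-mean-square accuracy $\varepsilon$ on every realizable task with a weight tolerance of order $\varepsilon$, and this order is optimal.

\subsection{Limitations}
\noindent\textit{Activations.} Only the weights are imprecise in our model. The construction stores information at very small scales and treats activations as exact. It does not cover activation noise, or errors redrawn at every inference.
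\smallskip

\noindent\textit{Constants.} We did not estimate how $\delta_0$ and $C$ depend on the architecture, and we do not propose the construction as a practical algorithm. We also gave no rate for $\varepsilon_K$, and a logarithmic gap remains between our two bounds on the depth.
\smallskip

\noindent\textit{Architecture.} We used one-hot encodings, unmasked attention and spherical normalization. The query and key matrices must be allowed to be large enough to produce a layer that is not injective.

\appendix
\section{Auxiliary Results}
We use two standard facts.
\smallskip

\noindent\textit{Disc theorem} \cite{palais}, \cite[Chapter 8, \S3]{hirsch}. Let $X$ be a connected oriented $n$-manifold without boundary, $n\ge2$. Any two orientation-preserving smooth embeddings of a finite disjoint union of closed $n$-balls into $X$ differ by the end map of a compactly supported isotopy of $X$.
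\smallskip

\noindent\textit{Product formula.} Let $\Phi_h(t,\cdot)$ be self-maps of $\MM$, smooth in $(h,t,s)$, with $\Phi_h(t,s)=s+h^aZ_t(s)+O(h^{a+1})$, where $a\in\{1,2\}$ and $t\in[-1,1]$. Then the $l^a$-fold iterate of $\Phi_{1/l}(t,\cdot)$ tends to $\exp(Z_t)$ as $l\to\infty$, in every $C^k$ norm in $(t,s)$. This is the convergence of a consistent one-step method, applied to the equation together with its variational equations.

\begin{lemma}\label{lem:flat}
Let $\psi_i$ be $\varepsilon_i$-flat on $B_4$ for $1\le i\le k$, with $\varepsilon:=\sum\varepsilon_i\le10^{-3}$. Then $\psi_k\circ\dots\circ\psi_1$ is defined and $2\varepsilon$-flat on $B_{7/2}$. If $(\bar\psi_i)$ is a second such sequence, the two compositions differ on $B_{7/2}$ by at most $2\sum_i\sup_{B_4}|\psi_i-\bar\psi_i|$.
\end{lemma}
\begin{proof}
On $B_4$ we have $|\psi_i(x)-x|\le8\varepsilon_i$ and $\|D\psi_i\|\le1+4\varepsilon_i$. Hence orbits starting in $B_{7/2}$ stay in $B_4$, and every partial product of derivatives has norm at most $\e^{4\varepsilon}$. The chain rule bounds the second derivative of the composition by $\varepsilon\e^{12\varepsilon}\le2\varepsilon$. At step $i$, the distance between the two orbits is multiplied by at most $1+4\varepsilon_i$ and increased by at most $\sup|\psi_i-\bar\psi_i|$. This gives the last claim.
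\end{proof}

\begin{lemma}\label{lem:box}
There are a closed coordinate box $\cQ\subset B_{1/2}$ centred at the origin, numbers $\varrho<1<\lambda$, and orientation-preserving similarities $\varphi_\pm$ of ratio $\varrho$, such that
\[
\varphi_\pm(\lambda^{-1}\cQ)=\cQ\cap\{\pm x_1\ge0\},\qquad \varphi_\pm(B_1)\subset B_{(1+\varrho)/2}.
\]
\end{lemma}
\begin{proof}
Put $\lambda=(3/2)^{1/n}$ and $\Lambda x=\lambda(\varsigma x_n/2,x_1,\dots,x_{n-1})$, with the sign $\varsigma$ chosen so that $\det\Lambda>0$. The first identity holds for the cube $[-1,1]^n$ and the maps $\Lambda x\pm e_1/2$. The matrix $\Lambda$ is a weighted cyclic shift whose weights have product $3/4$ in absolute value. A positive diagonal change of coordinates therefore turns it into $\varrho=(3/4)^{1/n}$ times a rotation. A further scalar change makes the box and the translations as small as required.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:open}}
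\subsection{Proof of Theorem~\ref{thm:open}}\label{pf:open}
\noindent\textit{Proof of (i).} We first show that the law of $F_{U+\xi}(s)$ is continuous in total variation as a function of $(s,U)$. Write $\xi=(\xi',\Gamma)$, where $\Gamma\in\RR^{d\times N}$ perturbs the columns of $\sV$ that act on the positional encodings. The $d\times N$ matrix of arguments of $\mathbf P$ in \eqref{eq:layer} has the form
\[
X(s,U,\xi')+\Gamma\,a(s,U,\xi')^\top,
\]
where $X$ and the attention matrix $a=(a_{ij})$ are continuous.

For fixed $s$, the determinant of $a$ is a real-analytic function of the query and key matrices. It is not identically zero, because $\sQ x^i=ie_1$ and $\sK x^j=je_1$ give a Vandermonde matrix with rescaled rows. So, for fixed $(s,U)$, the matrix $a$ is invertible for almost every $\xi'$.

Given such a $\xi'$, the matrix $\Gamma$ is uniform on a ball, so the displayed matrix is uniform on an invertible affine image of that ball. This conditional law is continuous in total variation at $(s,U)$. Integrating over $\xi'$ and applying $\mathbf P$ proves the claim.

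The continuity is uniform, since $\MM\times\UU$ is compact. Under an open-loop policy, $\bar F(s)$ is the integral, against the law of $F_{U_0+\xi_0}(s)$, of a function that is bounded by $\sqrt N$ and does not depend on $s$. This proves (i).
\smallskip

\noindent\textit{Proof of (ii).} Let $(s_k,y_k)$ be the samples. All tokens have unit norm, so the expected loss equals $2-\frac2{NK}\sum_k\langle\bar F(s_k),y_k\rangle$. Partition $\MM$ into $q(r)$ cells of diameter at most $r$. By (i), for all depths and weights,
\[
\frac1K\sum_k\langle\bar F(s_k),y_k\rangle\le\sqrt N\,\omega_\delta(r)+\frac{\sqrt N}K\sum_{\text{cells }E}\Big|\sum_{s_k\in E}y_k\Big|.
\]
The labels are independent and centred. By the Cauchy--Schwarz inequality, the last term has expectation at most $N\sqrt{q(r)/K}$. Let $r=r_K\to0$ so slowly that $q(r_K)/K\to0$, and apply Markov's inequality.\hfill$\blacksquare$

\section{Proofs of the Results in Section~\ref{sec:machine}}
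\subsection{Proof of Lemma~\ref{lem:flows}}\label{pf:flows}
Let $\mathfrak g$ be the set of fields for which the assertion holds. It is closed in the $C^\infty$ topology. The product formula, applied to compositions and to commutators of flows, shows that $\mathfrak g$ is a Lie algebra. Let $\Pi_{s^i}$ be the orthogonal projection onto the tangent space of $\Sp$ at $s^i$. Applying the product formula to the actions $(0,0,\mathsf b_\circ,\sQ,\sK,ht\sV)$ shows that $\mathfrak g$ contains the fields
\[
Z(s)^i=\Pi_{s^i}\sum_la_{il}\sV x^l
\]
for all small $\sQ,\sK$ and all $\sV$. Being a closed subspace, it contains their derivatives with respect to the weights.

Fix $j$ and a small $\kappa>0$. Take $\sK x^l=\kappa\mathbf 1\{l=j\}e_1$ and $\sQ x^i=(c_i+\langle u,s^i\rangle)e_1$, with $c\in\RR^N$ and $u\in\RR^d$ small. Then $a_{ij}=\zeta(c_i+\langle u,s^i\rangle)$, where $\zeta(r)=\e^{\beta\kappa r}/(\e^{\beta\kappa r}+N-1)$, and the other entries of row $i$ are equal to each other. Let $\bar x$ be the mean of the $x^l$. The field $\partial Z/\partial c_i$ vanishes at all positions other than $i$, where it equals
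\[
\frac N{N-1}\,\zeta'(c_i+\langle u,s^i\rangle)\,\Pi_{s^i}\sV(x^j-\bar x).
\]
No derivative of $\zeta$ vanishes on an interval. Differentiating in $u$ at $u=0$, with suitable $c_i$, we find in $\mathfrak g$ the fields $f(s^i)\Pi_{s^i}\sV(x^j-\bar x)$ at position $i$, for every polynomial $f$.

Let $v\in\RR^d$. Taking $\sV x$ to be $v$ times the $j$th positional coordinate of $x$ gives $f(s^i)\Pi_{s^i}v$. Now take $\sV x$ to be $v$ times the $b$th token coordinate, and subtract the corresponding field for $j=i$. This gives $f(s^i)(s^j_b-s^i_b)\Pi_{s^i}v$, and hence $f(s^i)s^j_b\Pi_{s^i}v$. By polynomial approximation, $\mathfrak g$ contains $g(s)X(s^i)$ at position $i$, for every smooth field $X$ on $\Sp$ and every affine function $g$ of the other tokens.

For functions $g_1,g_2$ of the other tokens, we have $[g_1X_1,g_2X_2]=g_1g_2[X_1,X_2]$. Moreover, every smooth field on $\Sp$ is a finite sum of brackets. This follows from a partition of unity and the identity $[X,fhX]-[hX,fX]=2f(Xh)X$, with $h$ a local coordinate and $X=\partial/\partial h$. By induction on the degree, $g$ may be any polynomial in the other tokens. The resulting fields span a $C^\infty$-dense subspace of the fields on $\MM$.\hfill$\blacksquare$

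\subsection{Proof of Lemma~\ref{lem:fold}}\label{pf:fold}
Put $\kappa=3\sqrt{N/\beta}$, and take $\sQ x^i=\kappa s^i_1e_1$, $\sK x^j=\kappa\mathbf 1\{j=1\}e_1$ and $\sV x^j=-\frac14\mathbf 1\{j=1\}e_1$. The layer applies to each token the same map
\[
\phi(v)=\mathbf P\big(v-\tfrac14\zeta(v_1)e_1\big),\qquad \zeta(r)=\frac{\e^{9Nr}}{\e^{9Nr}+N-1}.
\]
Write $v=(\sin\vartheta,u\cos\vartheta)$ with $|u|=1$ and $|\vartheta|\le\pi/2$. Then $\phi$ keeps $u$ and replaces $\vartheta$ by $g(\vartheta)$, where
\[
\tan g(\vartheta)=\frac{\sin\vartheta-\zeta(\sin\vartheta)/4}{\cos\vartheta},\qquad g(\pm\pi/2)=\pm\pi/2 .
\]
In particular $\phi$ is onto. The derivative of $\tan g$ at $0$ is $1-\frac{9(N-1)}{4N}<0$. So there are $\vartheta_1<0<\vartheta_2$ and a regular value of $g$ in the interval $(g(\vartheta_2),g(\vartheta_1))$. Its first and last preimages are distinct, and $g'>0$ at both. Thus $\phi$ has two disjoint orientation-preserving inverse branches over a small open disc. Their $N$-fold products prove (i).

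Let $\mathcal O$ be the image of the first branch. The second branch shows that $\phi(\Sp\setminus\mathcal O)=\Sp$. Take $E_*=(\Sp\setminus\mathcal O)^N$. For $v\in\mathcal O$, it is a compact subset of $(\Sp\setminus\{v\})^N\cong\RR^n$, which proves (ii).\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:servo}}\label{pf:servo}
An element of $\Diff$ is the end map of a time-dependent flow, so it is a $C^\infty$-limit of compositions of autonomous flows. By Lemma~\ref{lem:flows}, it is a limit of nominal maps. Keeping the factor $F_*$ exact, we see that the same holds for $G$.

For each $r$, choose $n+n^2$ smooth fields that form a basis of the affine fields near $a_r$ and vanish near the other base points. List them all as $Z_1,\dots,Z_q$, and put $G_w=G\circ\exp(w_1Z_1)\circ\dots\circ\exp(w_qZ_q)$. Define
\[
\mathcal J(w;z,H):=\big(G_w(z_r),\,DG_w(z_r)H_r\big)_{r\le k}\in\RR^q .
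\]
Since each $DG(a_r)$ is invertible, so is $\partial_w\mathcal J$ at $(0;a,I)$.

Approximate $G_w(s)$ within $\eta'$ in $C^3$, jointly in $(w,s)$, by nominal maps $\hat G_w$ of blocks depending smoothly on $w$. The corresponding map $\hat{\mathcal J}$ is $O(\eta')$-close to $\mathcal J$ in $C^1$ on a fixed neighbourhood of $(0;a,I)$. Consider
\[
w\longmapsto w-\partial_w\mathcal J(0;a,I)^{-1}\big(\hat{\mathcal J}(w;z,H)-\mathcal J(0;a,I)\big).
\]
There is $\varepsilon_0>0$ such that, for all small $\eta'$ and all $(z,H)$ within $\varepsilon_0$ of $(a,I)$, this map is a $\frac12$-contraction of a fixed closed ball. Its fixed point $w(z,H)$ is Lipschitz in $(z,H)$, and $w(a,I)=O(\eta')$.

Set $\bar G=\hat G_{w(a,I)}$. It satisfies (i) if $\eta'$ is small. For (ii), use the block with parameter $w(z,H)$. Its nominal map is within a constant times $\varepsilon$ of $\bar G$ in $C^2$, and satisfies the last two bounds with zero on the right. These blocks have a fixed length and lie in a compact set, so an execution is within a constant times $\delta$ of the nominal map in $C^2$. When $k=0$ there is no parameter $w$, which gives the last assertion.\hfill$\blacksquare$

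\subsection{Proof of Proposition~\ref{prop:store}}\label{pf:store}
We first fix two conventions for this proof and the next two.

The finitely many model maps are chosen first, then $\eta$, then the blocks of Lemma~\ref{lem:servo}, and finally $\delta_0$. Constants in $O(\eta)$ depend only on the model maps and the registers. Constants in $O(\delta)$ and $O(2^{-J})$ may also depend on the blocks, and $\delta_0$ is so small that all terms $O(\delta)$ are at most $\eta$. Except in Unpack, Lemma~\ref{lem:servo} is used with $\varepsilon=2A\delta$. Then every execution is $O(\delta)$-close to $\bar G$ and $O(\eta)$-close to $G$ in $C^2$.

Unless stated otherwise, a model map is the identity on $B_5$ in registers $3,\dots,6$, and their centres are among its base points. Model maps prescribed on disjoint balls are extended to $\MM$ by the disc theorem. A free register is given the gauge $(0,I)$.
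\medskip

\noindent\textbf{Step-1: Changing the level.} Suppose that the centre of a register is a base point of $G$, and that $G(x)=2^{-\epsilon}x$ on $B_5$, where $\epsilon\in\{-1,0,1\}$. We give the gauge $(z,H)$ to Lemma~\ref{lem:servo}. After the execution $g$, we replace it by
\[
z'=g(z),\qquad H'=2^{\epsilon}Dg(z)H .
\]
By Lemma~\ref{lem:servo}(ii), this is again a gauge. The rule does not involve the level. Patterns at level $j\ge0$ turn into patterns at level $j+\epsilon\ge0$ under
\[
\psi(x)=2^{j+\epsilon}(H')^{-1}\big(g(z+2^{-j}Hx)-g(z)\big),\qquad x\in B_4 .
\]
We have $\psi(0)=0$, $D\psi(0)=I$ and
\begin{equation}\label{eq:second}
D^2\psi(x)=2^{\epsilon-j}(H')^{-1}D^2g(z+2^{-j}Hx)[H\,\cdot\,,H\,\cdot\,].
\end{equation}
Hence $\psi$ is $O(\eta2^{-j})$-flat. By Lemma~\ref{lem:servo}(i), so is $\bar\psi(x):=2^{j+\epsilon}\bar G(2^{-j}x)$, which does not depend on the errors. Since $\bar G$ is smooth, \eqref{eq:second} gives $D^2\psi-D^2\bar\psi=O(\delta2^{-j})$. Therefore $\psi-\bar\psi=O(\delta2^{-j})$ on $B_4$. When $\epsilon=-1$ we have $j\ge1$, and it is enough that $G$ be linear on $B_{5/2}$.

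A \emph{tick} is a block whose model has this form in all six registers. Idling is the tick with every $\epsilon=0$. Permute is treated in the same way, with a model that carries each ball $B_5$ identically to its new register.

To \emph{magnify} a register, we use $J$ ticks with $\epsilon=-1$ in it, passing from level $J$ to level $0$. To \emph{shrink} it, we assign the gauge $(0,I)$ at level $0$ and use $J$ ticks with $\epsilon=1$. Registers that are not being magnified or shrunk have $\epsilon=0$. Lemma~\ref{lem:flat} and the bound $\sum_j2^{-j}\le2$ give the following.
\begin{itemize}
\item[($*$)] Magnifying sends patterns in $B_{7/2}$ to register coordinates, and shrinking sends register coordinates in $B_{7/2}$ to patterns, by maps $O(\eta)$-close to the identity in $C^2$. Each is within $O(\delta)$ of an $O(\eta)$-flat \emph{nominal} map that depends only on the sequence of ticks.
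\end{itemize}

\noindent\textbf{Step-2: Packing and unpacking.} Let $G$ be the identity on $B_{1/4}$ in register $1$, and let it send $B_{1/4}$ in register $2$ to register $1$ by $x\mapsto x+e_1$. Its base points are the six centres. Pack executes a block for $G$, with the current gauges as data, and then shrinks register $1$. Let $g$ be this execution, and let $(z_r,H_r)$, $r=1,2$, be the gauges before it. The pair is from then on tracked by the gauge and the pattern coordinates of register $1$, like any other object.

Unpack begins by magnifying the pair. Let $\Theta$ be the map induced on register coordinates by all layers from just after $g$ until this moment. Suppose for now that
\begin{equation}\label{eq:theta}
\Theta\text{ is $O(\eta)$-close to the identity in $C^2$ on }B_{7/2}.
\end{equation}
Then the data $\big(\Theta(g(z_r)),\,D(\Theta\circ g)(z_r)H_r\big)$ are within $O(\eta)$ of $(0,I)$ for $r=1$, and of $(e_1,I)$ for $r=2$. We give them to Lemma~\ref{lem:servo} for the model $G^{-1}$, with base points $0$ and $e_1$ in register $1$ and the centres of registers $3,\dots,6$. This is allowed for small $\eta$, because $\varepsilon_0$ does not depend on $\eta$.

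Let $g'$ be the execution, and put $f=g'\circ\Theta\circ g$. Then $(f(z_r),Df(z_r)H_r)$ is a gauge of register $r$, which we adopt. The second derivatives of $g$, $\Theta$ and $g'$ are bounded by constants. Formula \eqref{eq:second}, applied to $f$, shows that the pattern of each member of the pair changes by a $C_12^{-J}$-flat map on $B_4$. Here $C_1$ depends only on the blocks and on the bound $\|\Theta-\mathrm{id}\|_{C^2}\le1$. In the same way, $g'$ changes the patterns in registers $3,\dots,6$ by $O(2^{-J})$-flat maps.
\medskip

\noindent\textbf{Step-3: Drift.} We prove \eqref{eq:theta} by induction on the lifetime of the pair. During that time its pattern coordinates undergo three kinds of changes. The ticks that shrink and magnify it have total flatness $O(\eta)$. Each block during which it rests at level $J$ contributes $O(2^{-J})$. Each period spent inside another pair is shorter than its own lifetime, so it contributes $C_12^{-J}$ by induction and Step-2.

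There are at most $T$ changes of the last two kinds, and $T2^{-J}\le\delta$. Their total is $O(\delta)\le\eta$, so Lemma~\ref{lem:flat} gives \eqref{eq:theta} with a constant that does not grow in the induction. An atom undergoes only changes of the last two kinds, so its drift is $O(\delta)$-flat.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:cut}}\label{pf:cut}
Take $\cQ$, $\varphi_\pm$, $\varrho$ and $\lambda$ from Lemma~\ref{lem:box}, and define $\alpha$ by $\e^{4\alpha}=\varrho^{-1/2}$. Fix $\lambda^{-1}<\lambda_0<\lambda_1<1$, and put $\cQ_i=\lambda_i\cQ$. For small $\kappa>0$, the disjoint boxes
\[
\cQ'_\pm:=\big(\cQ+[-2\kappa,2\kappa]e_1\big)\cap\{\pm x_1\ge\kappa\}
\]
satisfy $\varphi_\pm^{-1}(\cQ'_\pm)\subset\operatorname{int}\cQ_0$. Fix such a $\kappa<1/4$.
\medskip

\noindent\textbf{Step-1: The model maps.} All of the following belong to $\Diff$.
\begin{itemize}
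\item The \emph{splitting} map is supported in $\operatorname{int}Y$. On a convex neighbourhood of $\cQ'_+$ in register $1$, it equals $\varphi_+^{-1}$ with values in register $1$. On one of $\cQ'_-$, it equals $\varphi_-^{-1}$ with values in register $2$.
\item Let $W$ be the union of the balls $B_3$ of registers $1$ and $2$. The \emph{trapping} maps $G_1,\dots,G_p$ equal $x/2$ on $B_5$ in both registers and send $Y$ into $\operatorname{int}Y$. There is an open cover $\mathcal O_1,\dots,\mathcal O_p$ of $Y$ with $G_i(\overline{\mathcal O}_i)\subset W$. We may assume $p\ge2$.
\item The \emph{expanding} map is radial in registers $1$ and $2$. It equals $2x$ on $B_{5/2}$ and sends $\overline B_6$ into $B_6$.
\item The \emph{compressing} map is the identity on $\cQ_0$ and sends $\overline B_6$ into $\operatorname{int}\cQ_1$, in both registers.
\end{itemize}
To obtain the trapping maps, it suffices by compactness to find one that sends a given $z\in Y$ into $W$. First push $Y$ into its interior by a diffeomorphism supported near $\partial Y$, and then apply the disc theorem in $\operatorname{int}Y$. If $z$ lies in one of the two balls $\overline B_5$, its image lies in $W$ automatically. Otherwise we prescribe its image to be a point of $B_3\setminus\overline B_{5/2}$.

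Finally, let $q$ be an integer to be fixed in Step-4, and choose disjoint open intervals $I_1,\dots,I_q\subset[-\kappa,\kappa]$ with midpoints $u_l$. Let $\chi_l$ be smooth and nondecreasing, equal to $-\kappa$ to the left of $I_l$ and to $\kappa$ to its right. The $l$th \emph{opening} map equals
\[
x\longmapsto x+(\chi_l(x_1)-u_l)e_1
\]
on $B_1$ in register $1$. It does not decrease distances there. It translates the two parts of $\cQ\setminus\{x_1\in I_l\}$ into $\cQ'_-$ and $\cQ'_+$.
\medskip

\noindent\textbf{Step-2: The operation Cut.} We may assume $\nu(E)=1$. Magnify register $1$. By ($*$), the activations of $E$ now lie in $\cQ$. Choose $l$ so that the set $E_0$ of inputs whose activations satisfy $x_1\in I_l$ has $\nu(E_0)\le1/q$. Execute the $l$th opening map and then the splitting map. All activations of $E$ now lie in $Y$. Those of $E\setminus E_0$ are within $O(\eta)$ of $\varphi_\pm^{-1}(\cQ'_\pm)$, in register $1$ or $2$ according to their side. Call this moment time $0$, count time in blocks, and give both registers the gauge $(0,I)$.

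Execute $t$ trapping maps and then $t$ expanding maps. Their base points are the six centres, and the gauges are updated as in Step-1 of Appendix~\ref{pf:store}. Each trapping execution maps $Y$, and each of the two balls of $W$, into itself. For $s\in E$, let $\tau(s)\le t$ be the first time at which its activation lies in $W$, and put $\tau(s)=\infty$ if there is none. At each trapping step, we choose a set $\mathcal O_i$ that carries at least a fraction $1/p$ of the $\nu$-mass still outside $W$, and we execute $G_i$. Since $\tau=0$ outside $E_0$,
\begin{equation}\label{eq:tail}
\nu(\tau>i)\le q^{-1}(1-1/p)^i,\qquad 0\le i\le t .
\end{equation}
Let $E_r$ consist of the inputs with $\tau\le t$ that arrive in register $r$. The first bound in \eqref{eq:mass} follows.

Fix $i\le t$. The gauge updates do not involve the level, so we may regard registers $1$ and $2$ as being at level $0$ at time $i$. Their level then rises to $t-i$ and returns to $0$ at time $2t-i$. Lemma~\ref{lem:flat} gives the following, uniformly in $i$ and $t$.
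\begin{itemize}
\item[($**$)] From time $i$ to time $2t-i$, each ball of $W$ moves by a map $O(\eta)$-close to the identity in $C^1$.
\end{itemize}
Thus an input $s\in E_r$ is in the ball $B_6$ of register $r$ at time $2t-\tau(s)$, and the remaining expanding maps keep it there. At time $2t$, execute the compressing map and shrink both registers. The resulting patterns are within $O(\eta)$ of a fixed compact subset of $\operatorname{int}\cQ_1$. They therefore lie in $\cQ_1$, also after drift. We have used $2J+2t+3$ blocks.
\medskip

\noindent\textbf{Step-3: Distances.} Let $s,s'\in E_r$. Suppose first that neither lies in $E_0$. Then they start on the same side of the slab $\{x_1\in I_l\}$. By ($**$) with $i=0$, they lie in $\cQ_0$ at time $2t$. The opening, splitting and compressing maps are thus similarities, of ratios $1$, $\varrho^{-1}$ and $1$, on convex sets containing both activations. Together with ($*$), ($**$) and the bound on drift, this shows that their distance is multiplied by at least $\varrho^{-1}-O(\eta)\ge\e^{4\alpha}$.

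In general, put $i=\max\{\tau(s),\tau(s')\}$. Magnifying, opening, the stage ($**$), shrinking and drift each multiply the distance by at least $1/2$. There remain $2i+2$ blocks: one splitting, $i$ trapping, $i$ expanding and one compressing. For small $\eta$, each execution is a diffeomorphism whose inverse has at most twice the Lipschitz constant of the inverse of its model. Hence the distance is multiplied by at least $\e^{4\alpha}L^{-(1+i)}$. The constant $L>1$ depends only on $\alpha$, these models and the registers. In particular, it does not depend on $q$.

Put $\fp=(1+\tau)\log L$ on $E_0$ and $\fp=0$ elsewhere. If $s$ or $s'$ lies in $E_0$, then $\fp(s)+\fp(s')\ge(1+i)\log L$. This proves \eqref{eq:expand}.
\medskip

\noindent\textbf{Step-4: The exponential moment.} Choose $\theta>0$ with $L^\theta(1-1/p)<1$. By \eqref{eq:tail} and $\nu(E_0)\le1/q$,
\[
\int_{E_1\cup E_2}\e^{\theta\fp}\,\de\nu\le1+\frac1q\sum_{i\ge0}L^{\theta(1+i)}(1-1/p)^{i-1}.
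\]
The series converges, and it depends on neither $q$ nor $\eta$. We fix $q$ so large that the right side is at most $\e^{\theta\alpha/2}$, and choose $\eta$ afterwards. This completes \eqref{eq:mass}.
\medskip

\noindent\textbf{Step-5: The operation Load.} Here no register is occupied, so we use no base points and impose no condition on registers $3,\dots,6$. Regard $\cQ_0$ as a subset of register $1$. For each $z\in\MM$, the disc theorem gives an element of $\Diff$ that sends $\cQ_0\cup\{z\}$ into $\operatorname{int}\cQ_0$. By compactness, finitely many such maps do the same for the closures of the sets of an open cover of $\MM$.

Begin with fewer than $\ell$ actions $U_\circ$, to fix the residue. Then execute $t$ of these maps, chosen greedily for the current image of $\mu$ as in Step-2, and shrink register $1$. Let $E$ consist of the inputs that reached $\cQ_0$ before the shrinking. Each of the $t$ steps reduces the mass outside $\cQ_0$ by a fixed factor, and contracts distances by at most a fixed factor. By ($*$), the pattern of $E$ is within $O(\eta)$ of $\cQ_0$, so it lies in $\cQ_1$. The assertions follow after decreasing $c$.\hfill$\blacksquare$

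\subsection{Proof of Proposition~\ref{prop:merge}}\label{pf:merge}
We first construct a model map $G$ that equals $\varphi_+$ on $B_2$ in register $1$ and $\varphi_-$ on $B_2$ in register $2$, both with values in register $1$. Let $\iota_\pm$ be the inverse branches of Lemma~\ref{lem:fold}(i). Choose $G_2\in\Diff$ such that $G_2^{-1}$ sends all registers into their common domain. Prescribe $G_1$ to be $\iota_\pm\circ G_2^{-1}\circ\varphi_\pm$ on the two balls $\overline B_2$, and $\iota_+\circ G_2^{-1}$ on the balls $\overline B_5$ of registers $3,\dots,6$. These six embeddings preserve orientation and have disjoint images, so $G_1$ extends to an element of $\Diff$. Put $G=G_2\circ F_*\circ G_1$.

Merge magnifies registers $1$ and $2$ together, executes a block for $G$, and shrinks register $1$. Let $\bar\varphi_\pm$ be the composition of the nominal magnifying map of the relevant register, the map $\bar G$, and the nominal shrinking map. By ($*$) and Lemma~\ref{lem:servo}, the new pattern is $\bar\varphi_\pm(x(s))+O(\delta)$, and $\bar\varphi_\pm$ is $O(\eta)$-close to $\varphi_\pm$ in $C^1$ on $B_1$. For small $\eta$, Lemma~\ref{lem:box} gives the Lipschitz bound with $\varrho_1=(1+\varrho)/2$. It also shows that the values of $\bar\varphi_\pm$ and the new patterns stay in $B_1$.

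If $y\in\cQ$ and $\pm y_1\ge0$, the map
\[
x\longmapsto\varphi_\pm^{-1}\big(y-\bar\varphi_\pm(x)+\varphi_\pm(x)\big)
\]
sends $\cQ$ into an $O(\eta)$-neighbourhood of $\lambda^{-1}\cQ$, and hence into $\cQ$. A Brouwer fixed point satisfies $\bar\varphi_\pm(x)=y$. This proves the first part of \eqref{eq:cover}.

For Output, use Lemma~\ref{lem:fold}(ii) and the disc theorem to choose $G_3\in\Diff$ with $G_3^{-1}(E_*)\subset\operatorname{int}(\frac12\cQ)$ in register $1$. No condition is imposed on the other registers. Output magnifies register $1$ and executes a block for $F_*\circ G_3$, without base points. Let $\bar\psi$ be the nominal magnifying map, and put $\Omega=F_*\circ\bar G_3\circ\bar\psi$, with $\bar G_3$ as in the last assertion of Lemma~\ref{lem:servo}. The Lipschitz bound and the error bound follow from ($*$) and that lemma.

The fixed-point argument above gives $\bar\psi(\cQ)\supset\frac12\cQ$. For small $\eta$, the map $\bar G_3$ is a diffeomorphism with $\bar G_3(\frac12\cQ)\supset E_*$. Hence $\Omega(\cQ)\supset F_*(E_*)=\MM$.\hfill$\blacksquare$

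\section{Proofs of the Results in Section~\ref{sec:closed}}
\subsection{Proof of Theorem~\ref{thm:closed}}\label{pf:closed}
As explained in Section~\ref{sec:model}, we may use past errors. Let $\mu$ be the input marginal of $\pi$, and let $\varepsilon,\Delta\in(0,1]$.
\medskip

\noindent\textbf{Step-1: Separation.} Apply Load with the parameter $t_0=\lceil c^{-1}\log(3/\varepsilon)\rceil$. This loses mass at most $\varepsilon/3$. Then perform $m$ rounds, with $m$ chosen below. In each round, pop the atoms from one stack, cut each with a parameter $t$, and push the parts of positive $\mu$-measure onto another stack.

For a surviving input $s$, let $\Sigma(s)$ be the sum of the penalties it has received so far. We cut an atom $E$ using the measure
\[
\de\nu=\mathbf 1_E\,\e^{\theta\Sigma}\,\de\mu .
\]
By \eqref{eq:mass}, the integral of $\e^{\theta\Sigma}$ over the survivors of $i$ rounds is at most $\e^{\theta\alpha i/2}$. Since $\Sigma\ge0$, the $\mu$-mass lost in all cuts is at most $m\e^{\theta\alpha m/2-ct}$. We choose $t=O(m)$ so that this is at most $\e^{-m}$.

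After the last round, remove from the atoms all inputs with $\Sigma>\alpha m$. By Markov's inequality, they have mass at most $\e^{-\theta\alpha m/2}$. Two remaining inputs $s,s'$ of the same atom have shared an atom in every round, so \eqref{eq:expand} gives
\[
1\ge|x(s)-x(s')|\ge\e^{4\alpha m-\Sigma(s)-\Sigma(s')-t_0/c}\,|s-s'|\ge\e^{2\alpha m-t_0/c}\,|s-s'| .
\]
Take $m=\lceil C'\log(2/(\varepsilon\Delta))\rceil$ with a large constant $C'$. The atoms are then disjoint, have diameter less than $\Delta$, and have total mass at least $1-\varepsilon$. They depend on the errors, but their number never exceeds $M:=\min\{2^m,|\operatorname{supp}\mu|\}$.
\medskip

\noindent\textbf{Step-2: Addresses.} Suppose that each atom $E$ has been given a target $y_E\in\MM$. Let $h_0$ be the least integer with $\varrho_1^{h_0}\le\delta$. By \eqref{eq:cover}, there are points $v_0,\dots,v_{h_0}\in\cQ$ and signs $\omega_1,\dots,\omega_{h_0}$, depending on $E$, with
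\[
\Omega(v_0)=y_E,\qquad v_{i-1}=\bar\varphi_{\omega_i}(v_i)\quad(1\le i\le h_0).
\]
Append $\lceil\log_2M\rceil$ further signs, so that different atoms get different strings. We call $(\omega_1,\dots,\omega_h)$, where $h=h_0+\lceil\log_2M\rceil$, the address of $E$.
\medskip

\noindent\textbf{Step-3: Assembly.} Sort the stack lexicographically by address, using radix sort. That is, for each digit from the last to the first, deal the atoms onto two other stacks according to that digit, and return these stacks one after the other. This takes $O(Mh)$ operations.

Then make one pass through the stack for each $i=h,\dots,1$. At the start of pass $i$, the addresses are distinct, have length $i$, and are sorted in increasing or decreasing order. So at most two atoms share their first $i-1$ digits, and such atoms are adjacent. Merge them, placing the one with last digit $+$ in register $1$ and using an empty atom for a missing partner. Push the result onto another stack, with the last digit deleted. After the last pass one atom remains. Idle until exactly $(J+1)\ell$ layers are left, which the choice of residue in Load allows, and apply Output.

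Let $s$ belong to an atom $E$ of Step-1, and let $x_i\in B_1$ be its pattern when $i$ digits remain. Then $|x_{h_0}-v_{h_0}|\le2$, and Proposition~\ref{prop:merge} gives
\[
|x_{i-1}-v_{i-1}|\le\varrho_1|x_i-v_i|+O(\delta)\qquad(1\le i\le h_0).
\]
Hence $|x_0-v_0|\le2\varrho_1^{h_0}+O(\delta)/(1-\varrho_1)=O(\delta)$. Writing $F$ for the realized network, we obtain
\begin{equation}\label{eq:final}
|F(s)-y_E|=O(\delta)\qquad(s\in E).
\end{equation}
Whatever the errors, the number of layers used apart from idling is
\begin{equation}\label{eq:count}
O\big(M(m+h)(J+m)\big).
\end{equation}
The construction is valid whenever this is at most $T$.
\medskip

\noindent\textbf{Step-4: Proof of (ii).} Take $\varepsilon=1/(2K)$ and the given $\Delta$. Every sample survives, and each atom contains at most one. Give each atom that contains a sample its label as target, and give any other atom an arbitrary target. By \eqref{eq:final}, the loss is $O(\delta^2)$.

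Put $\Lambda=\log(K/(\delta\Delta))\ge1$. Then $M\le K$ and $m+h=O(\Lambda)$, so \eqref{eq:count} is $O(K\Lambda(\Lambda+\log T))$. The function $T/(\Lambda+\log T)$ is increasing, and $\log T\le\log C+3\Lambda$ at $T=CK\Lambda^2$. For large $C$, the bound \eqref{eq:count} is therefore at most $T$ for all $T\ge CK\Lambda^2$.
\medskip

\noindent\textbf{Step-5: Proof of (i).} Let $\bar y^i(s)$ be the conditional mean of $y^i$ given $s$. Choose a Borel map $f_*:\MM\to\MM$ with $\bar y^i=|\bar y^i|f_*^i$. For any Borel map $F:\MM\to\MM$, all tokens being unit vectors,
\[
\int\big(|F(s)-y|^2-|f_*(s)-y|^2\big)\,\de\pi=\sum_i\int|\bar y^i|\,|F^i-f_*^i|^2\,\de\mu .
\]
So $f_*$ attains $R(\pi)$, and the loss of $F$ exceeds $R(\pi)$ by at most $\|F-f_*\|_{L^2(\mu)}^2$.

Choose a continuous $f:\MM\to\RR^{Nd}$ with $\|f-f_*\|_{L^2(\mu)}\le\delta$. Choose $\Delta$ so that $f$ varies by at most $\delta$ on sets of diameter $\Delta$, and take $\varepsilon=\delta^2$. For a nonempty atom $E$, pick $s_E\in E$ and let $y_E$ be a point of $\MM$ nearest to $f(s_E)$. Since $f_*(s)\in\MM$, for $s\in E$ we have
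\[
|y_E-f_*(s)|\le2|f(s_E)-f_*(s)|\le2\delta+2|f(s)-f_*(s)| .
\]
The inputs outside the atoms have mass at most $\delta^2$, and $|F-f_*|\le2\sqrt N$ everywhere. With \eqref{eq:final}, this gives $\|F-f_*\|_{L^2(\mu)}^2=O(\delta^2)$.

Finally, $M$, $m$ and $h$ do not depend on $T$. So \eqref{eq:count} grows only logarithmically in $T$, and it is at most $T$ for all large $T$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{pf:sharp}
\noindent\textit{Proof of (i).} Every realized network maps $\MM$ to $\MM$, so its loss is at least $R(\pi)$. Next, let $v$ be uniform on the sphere of radius $\delta/\sqrt N$ in $\RR^d$. In the last layer, add $v$ to each positional column of $\sV$. This error has norm $\delta$, and it adds $v$ to every argument $z$ of $\mathbf P$. We have $1/2\le|z|\le O(1)$. By symmetry and Taylor's formula, for every $y\in\Sp$,
\[
\EE|\mathbf P(z+v)-y|^2\ge\tfrac14\,\EE|\mathbf P(z+v)-\mathbf P(z-v)|^2=\frac{(d-1)\delta^2}{dN|z|^2}+O(\delta^3)\ge c\delta^2 .
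\]
A maximum is at least an average, so $\fC_{T-1}\ge c\delta^2$ everywhere. The same then holds for $\fC_0$.
\smallskip

\noindent\textit{Proof of (ii).} The set $\UU$ has a $\delta$-net with at most $\delta^{-2d_U}$ points, and the adversary may round every action to this net. Hence $\Vc\le C\delta^2$ implies that one of at most $\delta^{-2d_UT}\le\delta^{-nK/2}$ fixed networks has loss at most $C\delta^2$.

For $u\in\Sp$ and $y$ uniform on $\Sp$, we have $\EE\,\e^{-|u-y|^2/\delta^2}=O(\delta^{d-1})$. Apply Markov's inequality to the product of these variables over the $NK$ tokens. A fixed network then has loss at most $C\delta^2$ with probability at most $\big(\e^CO(\delta^{d-1})\big)^{NK}$. For small $\delta_0$, this is at most $\delta^{3nK/4}$. A union bound finishes the proof.\hfill$\blacksquare$

\end{document}
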